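# Exactly minimax block kernel penalized estimation for regression with an arbitrary design

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Gaussian regression when nothing is assumed about the design points. Penalized wavelet methods are known to reach the rate $n^{-2s/(2s+d)}$ over Besov balls in this setting. We construct a penalized estimator whose maximal risk equals the minimax risk of the given design up to $o(n^{-2s/(2s+d)})$, uniformly over all designs. The estimator uses neither the ball nor the noise level, covers the whole range $s>d/p$, and is computed in $n^{1+o(1)}$ operations. It is minimax with constant one for samples from any distribution with an absolutely continuous component, and also, at faster rates, for designs on manifolds and regular fractals. When the noise level is known, a second estimator, for which we have no fast algorithm, is adaptive with constant one on every design whose minimax risk is at least $(\log\log n)^2/n$.

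**Key words:** Arbitrary design, Besov spaces, exact adaptation, penalization, empirical Bayes, mutual information.

## 1 Introduction

Suppose that we observe $Y_i=f(x_i)+\sigma\xi_i$, $i=1,\dots,n$. The $\xi_i$ are independent standard normal variables, $f$ is an unknown periodic function on $[0,1)^d$, and the design $\mathbf x=(x_1,\dots,x_n)$ is any deterministic sequence of points, ties included. Write $\mathbf f=(f(x_i))_{i\le n}$, let $|\cdot|$ be the Euclidean norm, and put $\|f\|_n^2=|\mathbf f|^2/n$. The best accuracy that the design allows over a class $\mathcal F$ is

$$\mathcal R(\mathcal F,\mathbf x)=\inf_{\tilde f}\sup_{f\in\mathcal F}E\|\tilde f-f\|_n^2 ,$$

where the estimators $\tilde f$ may use $\mathcal F$, $\sigma$ and $\mathbf x$.

For $d=1$, Amato, Antoniadis and Pensky (2006) penalize least squares by a sum of norms attached to blocks of wavelets. Their Theorem 3.2 gives a squared error $O_P(n^{-2s/(2s+1)})$ over a ball of $B^s_{p,q}$ for any design. It requires $p,q\ge1$, $s\ge1/p+1/2$, and a tuning that depends on the unknown regularity. They leave adaptation open and suggest an empirical Bayes approach. Adaptive rates under few or no conditions on the design are available through model selection (Baraud (2000)), aggregation (Gaïffas and Lecué (2008)) and, for $s>d/p$ and unknown noise level, online wavelet regression (Liautaud, Gaillard and Wintenberger (2026)). These results compare the risk with the rate of the least favorable design, up to a constant factor.

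Exact constants are known for regular designs. For ellipsoids they go back to Pinsker (1980); see Golubev and Nussbaum (1990) and Efromovich (1996) for regression. For Besov balls they are due to Donoho and Johnstone (1998, 1999), in white noise and for equispaced samples. The closest result to ours is that of Zhang (2005). His empirical Bayes estimator is exactly adaptive over Besov balls in white noise and, with the Haar basis, under a uniform random design.

We obtain exact adaptation without regularity of the design. A single estimator $\hat f$, computed in nearly linear time, satisfies

$$\sup_{f\in\mathcal F}E\|\hat f-f\|_n^2=\mathcal R(\mathcal F,\mathbf x)+o\big(n^{-2s/(2s+d)}\big)\quad\text{uniformly in }\mathbf x \tag{1}$$

for every Besov ball with $s>d/p$. The obstacle is that wavelets sampled on an irregular design may be almost linearly dependent, so the problem does not split into scalar problems. We work with whole blocks of the domain and pool blocks on which the design looks alike. We then show that cutting the domain into blocks alters the signal only by a term that carries little information.

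Several ingredients are borrowed. Pooling similar problems is the compound decision principle of Robbins (1951), used for wavelets by Zhang (2005) and for local patterns by Weissman et al. (2005). Duplicating Gaussian data by adding noise is found in Nemirovski (2000). The tree approximations come from Birman and Solomjak (1967) and Donoho (1997), and the shifted grids from Hochbaum and Maass (1985). The information argument rests on the identity of Guo, Shamai and Verdú (2005).

Section 2 describes the classes and the block kernels. Section 3 defines the estimator and states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2 Smoothness classes and block kernels

### 2.1 Dyadic cubes and designs

For a shift $t$ and a level $l\ge0$, let $\mathcal D_l(t)$ be the partition of the torus into the cubes $t+2^{-l}(z+[0,1)^d)$, $z\in\mathbb Z^d$. Each cube $I$ is identified with a cube of $\mathbb R^d$ with lower corner $z_I$. We call $I$ *occupied* if it contains a design point. A *tree* is obtained from a root cube by repeatedly splitting a leaf into its $2^d$ children. We write $E_r(f,I)$ for the uniform distance on $I$ from $f$ to the polynomials of degree less than $r$.

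To describe designs that fill only a thin set, we use the following condition, in which $0<D\le d$ and $L\ge1$:

$$\text{for every } l,\text{ at most } L2^{lD}\text{ cubes of }\mathcal D_l(0)\text{ are occupied.} \tag{2}$$

**Every design satisfies (2) with $D=d$.**

### 2.2 Besov balls

Let $m\ge2$ be an integer. The *core* of $Q\in\mathcal D_j(t)$ is the union of its subcubes of level $j+m$ that do not touch its boundary. For a permutation $\pi$ of $\mathcal D_j(t)$, put $f^\pi(x)=f(x-z_Q+z_{\pi Q})$ for $x\in Q$.

Let $\alpha>0$, $0<p\le\infty$ and $s=\alpha+d/p$. We consider classes $\mathcal F$ that are star-shaped about $0$ and have two properties.

**(A1)** For all $f\in\mathcal F$, $t$ and $l$, we have $\big\|(E_r(f,I))_{I\in\mathcal D_l(t)}\big\|_{p}\le L2^{-l\alpha}$.

**(A2)** For all $f\in\mathcal F$, $t$, $j$, $m$ and $\pi$, there is $g_\pi\in(1+L/m)\mathcal F$ with $\|g_\pi\|_\infty\le L$ such that, on the core of each $Q$, the function $f^\pi-g_\pi$ belongs to a linear space $V_Q$. This space has dimension at most $2^{Lm}$ and does not depend on $\pi$.

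Take a compactly supported orthonormal tensor product wavelet basis of class $C^r$. Expand a periodic function as $f=\text{const}+\sum_{l\ge0}f_l$, where $f_l(x)=\sum_{e,z}c_{l,e,z}\psi^e(2^lx-z)$. Let $c_l$ be the vector of coefficients of level $l$ over one period.

**Lemma 2.1** *For $R>0$, each of the following classes satisfies (A1) and (A2) for some $L$.*

*(a) The ball $B^s_{p,q}(R)=\{f:\|(2^{l\alpha}\|c_l\|_p)_{l\ge0}\|_q\le R\}$, with $0<p,q\le\infty$ and $d/p<s<r$.*

*(b) The continuous functions with $\|f\|_p+|f|_s\le R$, with $1\le p,q\le\infty$ and $d/p<s<r$. Here $|f|_s=\|h^{-s}\omega_r(f,h)\|_{L_q((0,1),dh/h)}$ and $\omega_r$ is the $r$th modulus of smoothness in $L_p$.*

*(c) For $d=1$, the Sobolev ball $\{\|f^{(r)}\|_p\le R\}$, with $1\le p\le\infty$ and $s=r>1/p$.*

For $d=1$, the norm in (a) is the one used by Amato, Antoniadis and Pensky (2006).

### 2.3 Block kernels

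From now on $n$ is large, and

$$m=\lfloor\log\log\log\log n\rfloor,\qquad A=2^{m^3},\qquad \delta=2^{-m^5},\qquad J=\lceil\log^2n\rceil .$$

Divide $[0,1)^d$ into cubes of side $2^{-m^4}$. On each of them take the monomials of degree less than $m$, in local coordinates ranging over $[0,1)^d$, and extend them by zero. Collect these functions in a vector $\varphi(x)\in\mathbb R^H$, where $H\le m^d2^{dm^4}$.

Let $Q\in\mathcal D_j(t)$ contain $N_Q\ge1$ points, and let $\nu_Q$ be the least power of two not smaller than $N_Q$. Let $X_Q$ be the matrix with rows $\varphi(2^j(x_i-z_Q))^T$, $x_i\in Q$. Let $\Pi_Q$ be the orthogonal projector of $\mathbb R^{N_Q}$ onto the sampled polynomials of degree less than $m$. Define

$$\Phi_Q=\nu_Q^{-1/2}(\mathrm{Id}-\Pi_Q)X_Q,\qquad \Gamma_Q=\Phi_Q^T\Phi_Q .$$

Thus $\Phi_Q\Phi_Q^T$ is a kernel matrix for the details inside $Q$. The entries of $\Gamma_Q$ lie in $[-1,1]$, and $|\Phi_Qa|\le m^d\|a\|_\infty$. The *type* of $Q$ consists of $\nu_Q$ and of the entries of $\Gamma_Q$ rounded down to multiples of $\delta$.

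Finally, let $\mathcal A=\{a\in\delta\mathbb Z^H:\|a\|_\infty\le A\}$. A *grid prior* is a probability on $\mathcal A$ whose weights are proportional to integers between $0$ and $|\mathcal A|^2$.

## 3 Block kernel penalized estimation

The estimator is built in four stages.

1. **Noise level.** Put $n_1=\lceil\log^4n\rceil$ and take the largest $l$ with $2^{ld}\le n/n_1$. Some cube of $\mathcal D_l(0)$ contains at least $n_1$ design points. Reserve $n_1$ of them, and let $\hat\sigma^2$ be the residual mean square of a polynomial fit of degree less than $m$ to their responses. At a reserved point, estimate $f(x_i)$ by $Y_i$. The remaining stages use only the other points.

2. **Two copies.** With an independent standard normal vector $\zeta$, put
$$Y'=Y+\hat\sigma\zeta/\sqrt m,\qquad Y''=Y-\hat\sigma\sqrt m\,\zeta,\qquad \hat v=(1+1/m)\hat\sigma^2 .$$

3. **Candidates.** A candidate $w$ specifies a level $j\le J$, a shift $t=i2^{-j-m}(1,\dots,1)$ with an integer $0\le i<2^m$, and a table that assigns a grid prior to each type. The occupied cubes of $\mathcal D_j(t)$ are its *blocks*. On each block $Q$ it chooses one of two fits. A *tree fit* uses a tree of depth at most $J$ rooted at $Q$, and fits $Y'$ on each leaf by a least squares polynomial of degree less than $m$. The *Bayes fit* is
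$$\Pi_QY'_Q+\frac{\sum_a G(a)\,e^{-|Y_Q'-\Phi_Qa|^2/2\hat v}\,\Phi_Qa}{\sum_a G(a)\,e^{-|Y_Q'-\Phi_Qa|^2/2\hat v}}, \tag{3}$$
where $G$ is the prior assigned to the type of $Q$. Let $\hat{\mathbf f}_w$ be the resulting vector. Let $\#w$ be the number of Bayes fits plus the total number of tree nodes.

4. **Penalization.** Return $\hat{\mathbf f}=\hat{\mathbf f}_{\hat w}$, where $\hat w$ minimizes
$$|Y''-\hat{\mathbf f}_w|^2+m^3\hat\sigma^2\,\#w . \tag{4}$$

There are finitely many candidates, so a minimizer exists. Averaging over $\zeta$ would remove the randomization without increasing the risk.

### 3.1 Asymptotic properties

Put

$$\gamma=\Big(1+\frac2p+\frac{2\alpha}D\Big)^{-1},\qquad k=n^\gamma,\qquad l_*=\lceil D^{-1}\log_2k\rceil .$$

For $D=d$ we have $n^{\gamma-1}=n^{-2s/(2s+d)}$.

**Theorem 3.1** *Let $\mathcal F$ be a star-shaped class satisfying (A1) and (A2). There are $C$ and $n_*$, depending only on $d,r,\alpha,p,D,L$ and $\sigma$, such that for $n\ge n_*$ and every design satisfying (2),*

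$$\sup_{f\in\mathcal F}E\|\hat f-f\|_n^2\le\mathcal R(\mathcal F,\mathbf x)+\frac Cm\,n^{\gamma-1},\qquad \mathcal R(\mathcal F,\mathbf x)\le Cn^{\gamma-1}.$$

*In particular, (1) holds for all the classes of Lemma 2.1, with no condition on the design.*

The remainder is negligible in relative terms as soon as a fixed fraction of the design is well spread.

**Corollary 3.1** *Let $\mathcal F$ be as in Lemma 2.1. Suppose that (2) holds and that, for some fixed $c_*>0$, at least $c_*k$ cubes of $\mathcal D_{l_*}(0)$ contain at least $c_*n/k$ points each. Then $\mathcal R(\mathcal F,\mathbf x)\asymp n^{\gamma-1}$ and*

$$\sup_{f\in\mathcal F}E\|\hat f-f\|_n^2=(1+o(1))\,\mathcal R(\mathcal F,\mathbf x). \tag{5}$$

*These conditions hold almost surely, for large $n$, if the $x_i$ are drawn independently from a law $P$ whose support meets $O(2^{lD})$ cubes of $\mathcal D_l(0)$ and which dominates a nonzero measure giving mass $O(2^{-lD})$ to each such cube.*

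With $D=d$ this covers every law that is not purely singular. Its density may vanish, be unbounded or be nowhere continuous, and its singular part is arbitrary. With $D<d$ it covers the volume measure of a compact smooth submanifold, and the Cantor measure. The estimator is not told $D$.

For the remaining designs, $\mathcal R(\mathcal F,\mathbf x)$ can be much smaller than $n^{\gamma-1}$. Constant one is still attainable if computing time is disregarded.

**Theorem 3.2** *Let $\sigma$ and the wavelet basis be known. There is one estimator $\tilde f$ with the following property. For each ball $B=B^s_{p,q}(R)$ of Lemma 2.1(a), there are $C$ and $n_*$ such that, for $n\ge n_*$ and every design,*

$$\sup_{f\in B}E\|\tilde f-f\|_n^2\le\Big(1+\frac Cm\Big)\mathcal R(B,\mathbf x)+\frac{Cm^2\log\log n}{n}.$$

*Hence $\tilde f$ satisfies (5) along every sequence of designs with $n\mathcal R(B,\mathbf x)\ge(\log\log n)^2$.*

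**Remark 3.1** Some condition is needed for (5). If $x_1=\dots=x_{n-1}\ne x_n$ are two fixed sites, then $\mathbf f$ ranges over a strip $\mathbb R\mathbf 1+[-b,b]\mathbf e$, where $\mathbf e\perp\mathbf 1$ is a unit vector and $b\asymp R$. Thus $n\mathcal R\le\sigma^2+\min(b^2,\sigma^2)$. An estimator satisfying (5) for all $R$ would have total risk at most $\sigma^2+o(1)$ on $\mathbb R\mathbf 1$, and at most $2\sigma^2+o(1)$ on $\mathbb R\mathbf 1+2\sigma\mathbf e$. Give these lines probabilities $1-\varepsilon$ and $\varepsilon$, with increasingly diffuse normal priors along them. The limiting Bayes risk does not depend on $n$ and equals $\sigma^2+(4+o(1))\varepsilon\sigma^2$ as $\varepsilon\to0$. This is a contradiction for small fixed $\varepsilon$.

### 3.2 Algorithm and its cost

Every fixed power of $A$, $H$ or $1/\delta$ is $(\log\log n)^{o(1)}$. It follows that

$$|\mathcal A|=(\log n)^{o(1)},\qquad \#\{\text{types}\}\le(\log n)^{1+o(1)},\qquad \log\#\{\text{grid priors}\}\le(\log n)^{o(1)}. \tag{6}$$

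For fixed $j$ and $t$, criterion (4) is a sum over blocks, and different types do not interact. It is minimized exactly as follows.

1. Find the best tree in each block by bottom-up pruning. At most $n(J+1)$ occupied cubes are involved.
2. For each block and each grid prior, keep the cheaper of the Bayes fit and the best tree.
3. For each type, choose the prior with the smallest total cost.

There are $(J+1)2^m$ pairs $(j,t)$. By (6), the whole computation takes $n^{1+o(1)}$ operations on real numbers, counting an elementary function or a normal draw as one operation.

### 3.3 Bayesian interpretation

Rule (3) is a posterior mean under which the details of blocks of one type are independent draws from $G$. Since (4) selects $G$ from the data, $\hat f$ is an empirical Bayes estimator. Its risk is essentially at most the Bayes risk obtained by resampling the pieces of $f$ within types.

The resampled function has jumps and lies outside $\mathcal F$. Condition (A2) repairs it, but the repair depends on the signal and need not be small in norm. We show that it is small in the sense of information.

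For a bounded random vector $X$, let $\mathrm{mmse}(X,\lambda)$ be the Bayes risk for estimating $X$ from $\sqrt\lambda X+\xi$ under the loss $|\cdot|^2$, where $\xi$ is independent and standard normal. Let $\mathcal I(X,\lambda)$ be the mutual information between $X$ and this observation.

**Lemma 3.1** *Let $X$ and $X'$ be bounded random vectors with any joint law. For $\lambda>0$ and $0<\eta<1/2$,*

$$\mathrm{mmse}(X,\lambda)\le(1+2\eta)\,\mathrm{mmse}\big(X',(1-2\eta)\lambda\big)+\frac{8}{\eta^3\lambda}\,\mathcal I(X-X',\lambda).$$

The proof splits the noise as in proofs of the entropy power inequality (see Rioul (2011)). It also varies the signal-to-noise ratio, a device used for a related purpose by El Alaoui and Montanari (2022).

## 4 Comments and discussion

Compared with Theorem 3.2 of Amato, Antoniadis and Pensky (2006), the rate is replaced by the minimax risk of the actual design with constant one. No tuning is required, the condition $s\ge1/p+1/2$ becomes $s>1/p$, and any dimension is allowed. The estimator is a different one, and we claim nothing new about their convex penalty.

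The results are asymptotic. The integer $m$ grows extremely slowly, so the algorithm is not meant for practical sample sizes. We give no closed formula for $\mathcal R(\mathcal F,\mathbf x)$, which is not determined by the limiting design density. The errors are Gaussian and the loss is measured at the design points. We do not know whether Theorem 3.2 can be achieved in polynomial time, or whether $n\mathcal R\to\infty$ suffices in it.

## Appendix

The letters $C$ and $c$ denote positive constants that do not depend on $n$, $f$ or the design. Put $1/\tau=1/2+1/p$ and $\theta=\alpha\tau/(d+\alpha\tau)$. The definition of $l_*$ gives

$$2^{l_*D}\asymp k,\qquad(\sqrt n\,2^{-l_*\alpha})^\tau\asymp k. \tag{7}$$

### Tree approximation

We use the following consequence of Birgé and Massart (2001). Let $S_i$ be countably many linear subspaces, with weights satisfying $\sum_ie^{-\Delta_i}\le1$. There is an estimator based on $\mathbf u+\xi$ whose risk at every $\mathbf u$ is at most $C\inf_i\{\mathrm{dist}^2(\mathbf u,S_i)+\dim S_i+\Delta_i+1\}$.

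**Lemma A.1** *Suppose that $u$ satisfies the inequality in (A1), with $b$ in place of $L$, for one shift $t$ and all levels.*

*(i) Given at most $M$ cubes of $\mathcal D_l(t)$, where $M\ge1$, put*
$$N=C\big\{M+M^\theta(b\sqrt n\,2^{-l\alpha})^{\tau(1-\theta)}\big\}.$$
*There are trees rooted at these cubes, with at most $N$ nodes in all, and polynomials of degree less than $r$ on their leaves, whose total squared error at the design points in these cubes is at most $N$. No cube of a level $l'$ with $b\sqrt n2^{-l'\alpha}\le1$ is split.*

*(ii) Under (2), one tree on the whole torus achieves both bounds with $N=C\{1+(nb^2)^\gamma\}$.*

*In both cases an estimator based on $\mathbf u+\xi$, not depending on $u$, has total risk at most $CN$ at the points concerned.*

PROOF. Let $N_I$ be the number of points in $I$, and put $y_I=\sqrt{N_I}E_r(u,I)$ and $S=(b\sqrt n2^{-l\alpha})^\tau$. Hölder's inequality gives $\sum_{I\in\mathcal D_{l+i}(t)}y_I^\tau\le S2^{-i\alpha\tau}$. Starting from the roots, split a cube whenever $y_I>1$. The number of splits is at most

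$$\sum_{i\ge0}\min(M2^{id},S2^{-i\alpha\tau})\le CM^\theta S^{1-\theta},$$

and each leaf has squared error at most $1$. This proves (i).

For (ii), choose $l$ with $2^{lD}\asymp\max\{1,(nb^2)^\gamma\}$, so that $S\le C2^{lD}$. Splitting all occupied cubes of level less than $l$ creates at most $C2^{lD}$ nodes, because a shift multiplies the count in (2) by at most $2^d$. Apply (i) to the occupied cubes of level $l$.

Finally, a forest with given roots has a prefix code with one bit per node. The model selection bound then gives the last statement. ∎

### Mutual information

The function $\mathrm{mmse}(X,\cdot)$ is nonincreasing, and Guo, Shamai and Verdú (2005) proved that

$$\mathcal I(X,\lambda)=\tfrac12\int_0^\lambda\mathrm{mmse}(X,y)\,dy. \tag{8}$$

Hence $\mathcal I(X,y\lambda)\le y\,\mathcal I(X,\lambda)$ for $y\ge1$. If $X$ lies in a fixed space of dimension at most $N$, the Gaussian maximum entropy bound gives

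$$\mathcal I(X,\lambda)\le\tfrac N2\log\big(1+\lambda E|X|^2/N\big)\le\tfrac\lambda2E|X|^2. \tag{9}$$

A Bayes risk is at most the minimax risk. After rescaling, this shows that for a random $g\in y\mathcal F$ with finitely many values,

$$\mathrm{mmse}(\mathbf g,\lambda)\le y^2\,n\mathcal R(\mathcal F,\mathbf x)\qquad\text{whenever }1/\lambda\le y^2\sigma^2. \tag{10}$$

### Proofs

PROOF OF LEMMA 2.1. (a) The $\ell_p$ norm of $(E_r(f_i,I))_{I\in\mathcal D_l(t)}$ is at most $C\|c_i\|_p$ for $i\ge l$, by bounded overlap of the supports. For $i<l$ it is at most $C2^{-(l-i)(r-d/p)}\|c_i\|_p$, by Taylor's formula and because each wavelet meets $O(2^{(l-i)d})$ cubes. Since $0<\alpha<r-d/p$, summing the powers $\min(1,p)$ of these bounds gives (A1).

For (A2), let $f_Q$ be the sum of the terms of level at least $j$ whose support lies in $Q$. Define $g_\pi$ on $Q$ as the translate of $f_{\pi Q}$. The translations belong to $2^{-j}\mathbb Z^d$, so at each level the nonzero coefficients of $g_\pi$ are a rearrangement of some of those of $f$. Thus $g_\pi\in B^s_{p,q}(R)$ and $\|g_\pi\|_\infty\le C$.

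An omitted wavelet that meets a core has level less than $j+m+C$. On the core of $Q$, the function $f^\pi-g_\pi$ is therefore a combination of the scaling functions of level $j+m+C$ that meet $Q$. There are $O(2^{md})$ of them.

(b) The norm $\|f\|_p+|f|_s$ is equivalent to $|\int f|$ plus the sequence norm in (a) (Meyer (1992)). This gives (A1). With $\beta_l=2^{l\alpha}\|c_l\|_p$ and $\omega_0=\|\cdot\|_p$, we have $\|\beta\|_q\le C$ and

$$\omega_a(f_l,h)\le C\min\{1,(h2^l)^a\}\,2^{-ls}\beta_l,\qquad0\le a\le r .$$

Put $u_i=\sum_{l\ge i}f_l$ and $u=m^{-1}\sum_{i=j+2m+1}^{j+3m}u_i$. Let $2^{-i_0-1}<h\le2^{-i_0}$. For $i\le i_0$, bound $\omega_r(u_i,h)$ by $\omega_r(f,h)+\sum_{l<i}\omega_r(f_l,h)$. For $i>i_0$, bound it by $\sum_{l\ge i}\omega_r(f_l,h)$. Each $l$ occurs for at most $|l-i_0|$ values of $i$, so

$$h^{-s}\omega_r(u,h)\le h^{-s}\omega_r(f,h)+\frac Cm\sum_l|l-i_0|2^{-c|l-i_0|}\beta_l .$$

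Young's inequality yields $|u|_s\le|f|_s+C/m$.

Let $\Lambda=2^{j+m}$. Take smooth cutoffs $0\le\chi_Q\le1$, supported in $Q$, equal to one on its core, and with derivatives of order $a\le r$ bounded by $C\Lambda^a$. Set $g_\pi=\sum_Q\chi_Q\,u(\cdot-z_Q+z_{\pi Q})$. Then $\|g_\pi\|_\infty\le C$ and $\|g_\pi\|_p\le\|u\|_p\le C2^{-(j+2m)s}$. In particular, the range $h>1/\Lambda$ contributes at most $C2^{-ms}$ to $|g_\pi|_s$.

For $h\le1/\Lambda$, the Leibniz rule for differences and bounded overlap give

$$\omega_r(g_\pi,h)\le\omega_r(u,h)+C\sum_{a=1}^r(h\Lambda)^a\omega_{r-a}(u,h).$$

The first coefficient is one because $\pi$ is a permutation. With $c=\min(1,s/2)$, the sum multiplied by $h^{-s}$ is at most

$$C\sum_{l>j+2m}(\Lambda2^{-l})^c\min\{(h2^l)^{r-s},(h2^l)^{c-s}\}\,\beta_l ,$$

whose $L_q(dh/h)$ norm is $O(2^{-cm})$. Hence $\|g_\pi\|_p+|g_\pi|_s\le R+C/m$. On each core, $f^\pi-g_\pi$ is a translate of $f-u$, and so a combination of $O(2^{3md})$ fixed scaling functions of level $j+3m$.

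(c) Taylor's formula gives $E_r(f,I)\le C|I|^{r-1/p}\|f^{(r)}\|_{L_p(I)}$, and (A1) follows. The function $(f^{(r)})^\pi$ has mean zero, so it is the $r$th derivative of a periodic function $g_\pi$ of mean zero. This function belongs to the ball, satisfies $\|g_\pi\|_\infty\le CR$, and differs from $f^\pi$ by a polynomial of degree less than $r$ on each $Q$. ∎

PROOF OF LEMMA 3.1. For bounded $X_1,X_2$ with any joint law,

$$\mathcal I(X_1+X_2,\lambda)\le\mathcal I(X_1,\lambda_1)+\mathcal I(X_2,\lambda_2)\qquad\text{if }\lambda_1^{-1}+\lambda_2^{-1}\le\lambda^{-1}. \tag{11}$$

Indeed, let $Z_i=X_i+\lambda_i^{-1/2}\xi^{(i)}$ with independent noises. By data processing through $Z_1+Z_2$, the left side is at most the information between $(X_1,X_2)$ and $(Z_1,Z_2)$. Subadditivity of the differential entropy of $(Z_1,Z_2)$ bounds this by the right side.

Put $\iota=\mathcal I(X-X',2\lambda/\eta^2)\le2\eta^{-2}\mathcal I(X-X',\lambda)$. Two applications of (11) give

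$$\mathcal I(X,\lambda)\le\mathcal I(X',(1+\eta^2)\lambda)+\iota,\qquad \mathcal I(X',(1-\eta-\eta^2)\lambda)\le\mathcal I(X,(1-\eta)\lambda)+\iota .$$

By (8) and monotonicity,

$$\frac{\eta\lambda}2\,\mathrm{mmse}(X,\lambda)\le\mathcal I(X,\lambda)-\mathcal I(X,(1-\eta)\lambda)\le\frac{(\eta+2\eta^2)\lambda}2\,\mathrm{mmse}(X',(1-2\eta)\lambda)+2\iota .$$

Divide by $\eta\lambda/2$. ∎

PROOF OF THEOREM 3.1. Lemma A.1(ii), applied to $f/\sigma$, gives $n\mathcal R(\mathcal F,\mathbf x)\le Ck$. For the other inequality, fix $f\in\mathcal F$ and take $n$ large, so that in particular $m\ge r$.

*Step 1: an oracle inequality.* Let $\Omega$ be the event $|\hat\sigma^2/\sigma^2-1|\le1/\log n$. The residual sum of squares defining $\hat\sigma^2$, divided by $\sigma^2$, is chi-square with at least $n_1-m^d$ degrees of freedom. By (A1), its noncentrality is at most $Cn_1(n_1/n)^{2\alpha/d}=o(1)$. Hence $P(\Omega^c)\le2e^{-c\log^2n}$.

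Comparing $\hat w$ in (4) with the one-leaf candidate at $j=0$ gives $E|\hat{\mathbf f}-\mathbf f|^4\le n^C$. Thus $\Omega^c$ contributes $o(1)$ to $E|\hat{\mathbf f}-\mathbf f|^2$. The reserved points contribute $n_1\sigma^2$. We now condition on the reserved observations, assume $\Omega$, and omit the reserved points from the losses.

The vector $\xi'=Y'-\mathbf f$ has covariance $v\,\mathrm{Id}$, where $v=\sigma^2+\hat\sigma^2/m$. Gaussian regression gives

$$Y''-\mathbf f=\kappa\xi'+\xi^\perp,\qquad\kappa=(\sigma^2-\hat\sigma^2)/v .$$

Here $\xi^\perp$ is independent of $Y'$ and has independent centered normal entries of variance at most $Cm$. Also $|\kappa|=|\hat v/v-1|\le1/\log n$.

Fix a deterministic candidate $w_0$. The difference $\hat{\mathbf f}_w-\hat{\mathbf f}_{w_0}$ is a function of $Y'$ and lies in a deterministic space of dimension at most $H(\#w+\#w_0)$. Let $Z_w$ be the absolute value of the component of $Y''-\mathbf f$ in its direction, with $Z_w=0$ if the difference vanishes. The contribution of $\xi^\perp$ is normal given $Y'$. That of $\kappa\xi'$ is bounded by the norm of its projection onto this space. Since $\kappa^2H\le1$, the normal and chi-square tail bounds give

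$$P\{Z_w^2>Cm(\#w+\#w_0+y)\}\le2e^{-y},\qquad y\ge0 .$$

By (6) there are at most $e^{\log^2n}$ choices of level, shift and table. Given these, a candidate has a prefix code of length $\#w$ in the three symbols "Bayes", "leaf" and "split". Hence $\sum_we^{-2\#w-\log^2n}\le1$. By a union bound, for all $w$ at once,

$$Z_w^2\le Cm(\#w+\#w_0+\log^2n+Z),\qquad\text{where }Z\ge0,\ EZ\le2.$$

The definition of $\hat w$ implies

$$|\hat{\mathbf f}-\mathbf f|^2+m^3\hat\sigma^2\#\hat w\le|\hat{\mathbf f}_{w_0}-\mathbf f|^2+m^3\hat\sigma^2\#w_0+m^{-1}|\hat{\mathbf f}-\hat{\mathbf f}_{w_0}|^2+mZ_{\hat w}^2 .$$

The penalty on the left absorbs the term $Cm^2\#\hat w$. Therefore

$$E|\hat{\mathbf f}-\mathbf f|^2\le(1+C/m)\,E|\hat{\mathbf f}_{w_0}-\mathbf f|^2+Cm^3(\#w_0+\log^2n). \tag{12}$$

*Step 2: choice of the blocks.* Take $j=l_*-m^2$. For every shift, at most $N_0=C2^{-Dm^2}k$ cubes of $\mathcal D_j(t)$ are occupied by the full design. The $2^m$ permitted shifts leave $\mathcal D_{l_*}(0)$ unchanged, and each of its cubes lies outside the cores for at most $2d$ of them. We can therefore fix $t$ so that at most $C2^{-m}k$ occupied cubes of level $l_*$ lie outside the cores.

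For $Q\in\mathcal D_j(t)$, put

$$e_Q=E_r(f,Q)+2^{\alpha m^4}\max\{E_r(f,I):I\subset Q,\ I\in\mathcal D_{j+m^4}(t)\}.$$

By (A1), $\|(e_Q)\|_p\le C2^{-j\alpha}$. Hölder's inequality and (7) give $\sum_Q(\sqrt{\nu_Q}e_Q)^\tau\le Ck2^{\alpha\tau m^2}$, the sum being over blocks.

Call an occupied cube $Q$ *good* if it contains no reserved point and $\sqrt{\nu_Q}e_Q\le A/m$, and *bad* otherwise. The number of bad cubes is at most

$$n_1+Ck2^{\alpha\tau m^2}(m/A)^\tau\le2^{-dm^2-m}k .$$

They contain at most $2^{-m}k$ cubes of level $l_*$. Let $\mathcal E$ be the family of occupied cubes of level $l_*$ that are not in the core of a good block. We have shown that $|\mathcal E|\le C2^{-m}k$.

For good $Q$, let $P_Q$ attain $E_r(f,Q)$. Approximate $\sqrt{\nu_Q}(f-P_Q)$ on each subcube of level $j+m^4$ by a best polynomial of degree less than $r$. These polynomials are bounded by $2A/m$, so their local coefficients are at most $CA/m$. Rounding gives $a_Q\in\mathcal A$ with

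$$\sup_{x\in Q}\big|\sqrt{\nu_Q}(f-P_Q)(x)-a_Q^T\varphi(2^j(x-z_Q))\big|\le\rho:=A2^{-\alpha m^4}+m^d\delta. \tag{13}$$

If a type $T$ has $n_T\ge1$ good blocks, let $\bar G_T$ be the empirical law of their vectors $a_Q$. Let $G_T$ be the grid prior proportional to $\lceil|\mathcal A|^2\bar G_T\rceil$. Then

$$\|G_T-\bar G_T\|_1\le2/|\mathcal A|\le2\delta. \tag{14}$$

The candidate $w_0$ uses these priors, and arbitrary ones for the other types. It takes the Bayes fit on good blocks. It splits bad blocks completely down to level $l_*$ and continues with the trees of Lemma A.1(i), whose depth is $O(\log n)$. By (7), $\#w_0\le C2^{-\theta m}k$, and the bad blocks contribute at most $Cm^d2^{-\theta m}k$ to its risk.

*Step 3: risk on the good blocks.* Let $\mathrm{risk}(\Gamma,G,a)$ be the risk at $a$ of the posterior mean of $\Gamma^{1/2}a$, under the prior $G$, in the model $N(\Gamma^{1/2}a,v\,\mathrm{Id}_H)$. We claim that for good blocks $Q,Q'$ of the same type, uniformly in $G$ and $a\in\mathcal A$:

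- the fit (3) has risk at most $m^dv+\mathrm{risk}(\Gamma_Q,G,a_Q)+1$ on $Q$;
- $|\mathrm{risk}(\Gamma_Q,G,a)-\mathrm{risk}(\Gamma_{Q'},G,a)|\le1$.

The polynomial part of (3) is orthogonal to the rest and has risk at most $m^dv$. All vectors $\Phi_Qa$ and $\Gamma_Q^{1/2}a$ have norm at most $m^dA\le A^2$. The weights in (3) are proportional to

$$G(a)\exp\{(\langle Y_Q',\Phi_Qa\rangle-|\Phi_Qa|^2/2)/\hat v\}.$$

If each exponent changes by at most $y$, the normalized weights move by at most $2y$ in $\ell_1$, and the loss changes by at most $CA^4y$. We apply this to three changes.

First, replace $(\mathrm{Id}-\Pi_Q)\mathbf f_Q$ by $\Phi_Qa_Q$. By (13), this moves the target by at most $\rho$ and gives $y\le CA^2\rho$.

Second, replace $\hat v$ by $v$, which gives $Ey\le CA^4\sqrt H/\log n$. After these two changes, the risk of the nonpolynomial part is exactly $\mathrm{risk}(\Gamma_Q,G,a_Q)$.

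Third, replace $\Gamma_Q$ by $\Gamma_{Q'}$ and keep the same noise in $\mathbb R^H$. In operator norm,

$$\|\Gamma_Q^{1/2}-\Gamma_{Q'}^{1/2}\|\le\|\Gamma_Q-\Gamma_{Q'}\|^{1/2}\le\sqrt{H\delta}.$$

Each vector $\Gamma_Q^{1/2}a$ thus moves by at most $AH\sqrt\delta$, and $Ey\le CA^3H^{3/2}\sqrt\delta$.

By the choice of $A$, $H$ and $\delta$, each change alters the risk by $o(1)$. This proves the claim.

Draw independent vectors $\tilde a_Q\sim G_T$, one for each good block, where $T$ is the type of $Q$. Let $\Theta\in\mathbb R^n$ equal $\Phi_Q\tilde a_Q$ on each good block and zero elsewhere. By independence,

$$\mathrm{mmse}(\Theta,1/v)=\sum_{Q\text{ good}}\sum_aG_T(a)\,\mathrm{risk}(\Gamma_Q,G_T,a).$$

In the sum of $\mathrm{risk}(\Gamma_Q,G_T,a_Q)$ over the good blocks of one type, replace every $\Gamma_Q$ by one representative. The sum becomes $n_T$ times an average under $\bar G_T$. Replace $\bar G_T$ by $G_T$ using (14), and then restore the matrices. Each operation costs at most $1$ per block. Together with Step 2, this gives

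$$E|\hat{\mathbf f}_{w_0}-\mathbf f|^2\le\mathrm{mmse}(\Theta,1/v)+Cm^d2^{-\theta m}k. \tag{15}$$

*Step 4: a prior on the class.* Choose a permutation $\pi$ of the good blocks that preserves types and has $a_{\pi Q}=\tilde a_Q$ for as many $Q$ as possible. Extend it by the identity to $\mathcal D_j(t)$.

The number of mismatches in type $T$ is half the $\ell_1$ distance between the two vectors of counts. By (14) and the Cauchy–Schwarz inequality, its mean is at most $\sqrt{|\mathcal A|n_T}+\delta n_T$. By (6), the expected total is at most $\sqrt{N_0}\log n+\delta N_0$.

Let $g=g_\pi$ be given by (A2). Define $F$ on a good block $Q$ as the translate of $f-P_{\pi Q}$ from $\pi Q$, and as zero elsewhere. With $u=F-g$, write

$$\Theta-\mathbf g=\mathbf u-\mathbf W+\mathbf U,$$

where $\mathbf W_Q=\Pi_Q\mathbf F_Q$ and $\mathbf U_Q=\Phi_Q\tilde a_Q-(\mathrm{Id}-\Pi_Q)\mathbf F_Q$ on good blocks, and both vanish elsewhere. We bound the information in the three terms.

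The bound (13) is uniform on $\pi Q$, and $\nu_{\pi Q}=\nu_Q\ge N_Q$. Hence $|\mathbf U_Q|\le\rho$ on matched blocks and $|\mathbf U_Q|\le3A^2$ on the others. By (9),

$$\mathcal I(\mathbf U,1)\le N_0+CA^4\big(\sqrt{N_0}\log n+\delta N_0\big)\le C2^{-m}k .$$

The vector $\mathbf W$ lies in a fixed space of dimension at most $m^dN_0$, and $|\mathbf W|^2\le A^2N_0$. Again by (9),

$$\mathcal I(\mathbf W,1)\le m^dN_0\log(1+A^2)\le C2^{-m}k .$$

Next, $F$ satisfies the inequality in (A1) for the shift $t$. At a level $l\ge j$, its nonzero local errors are a rearrangement of some of those of $f$. At a level $l<j$, we have $E_r(F,I)\le\max_{Q\subset I}E_r(f,\pi Q)$, and these maxima have $\ell_p$ norm at most $L2^{-j\alpha}$. Since $g\in(1+L/m)\mathcal F$, Lemma A.1 applies to $\sqrt\lambda\,u$ with $b=C\sqrt\lambda$. Moreover $\|u\|_\infty\le C$.

The quantity $\lambda\,\mathrm{mmse}(\mathbf u,\lambda)$ is the Bayes risk for $\sqrt\lambda\,\mathbf u$ in unit noise. Using the zero estimator when $\lambda n\le1$, and Lemma A.1(ii) otherwise, we get

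$$\lambda\,\mathrm{mmse}(\mathbf u,\lambda)\le C(\lambda n)^\gamma=C\lambda^\gamma k .$$

For $\lambda\le1$ there is a second bound. On the cubes of $\mathcal E$, use Lemma A.1(i) and (7). Every other design point lies in the core of a good block $Q$, where $u$ belongs to the sum of $V_Q$ and the polynomials of degree less than $r$. This space does not depend on $\pi$, so we may use least squares there. We obtain

$$\lambda\,\mathrm{mmse}(\mathbf u,\lambda)\le C2^{-\theta m}k+N_0(2^{Lm}+r^d)\le C2^{-\theta m}k .$$

By (8),

$$\mathcal I(\mathbf u,1)\le Ck\int_0^1\min(\lambda^\gamma,2^{-\theta m})\frac{d\lambda}\lambda\le Cm2^{-\theta m}k .$$

Combining the three bounds by (11), and using $v\ge\sigma^2$, we find

$$\mathcal I(\Theta-\mathbf g,1/v)\le Cm2^{-\theta m}k. \tag{16}$$

*Step 5: conclusion.* Apply Lemma 3.1 to $\Theta$ and $\mathbf g$ with $\eta=1/m$ and $\lambda=1/v$. Since $\mathcal F$ is star-shaped and $v\le(1+2/m)\sigma^2$, inequality (10) applies with $y=1+C/m$. With (16), this gives

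$$\mathrm{mmse}(\Theta,1/v)\le(1+C/m)\,n\mathcal R(\mathcal F,\mathbf x)+Cm^42^{-\theta m}k .$$

Insert this in (15) and then in (12), and add the contributions of $\Omega^c$ and of the reserved points. The total risk is at most

$$(1+C/m)\,n\mathcal R(\mathcal F,\mathbf x)+Cm^{d+4}2^{-\theta m}k+C\log^4n\le n\mathcal R(\mathcal F,\mathbf x)+Ck/m .$$

All the bounds are uniform in $f$ and in the design. ∎

PROOF OF COROLLARY 3.1. By Theorem 3.1 it suffices to prove $n\mathcal R\ge ck$. Among the cubes in the statement, select $M\asymp k$ whose threefold dilates are disjoint, and call their corners $z_i$. Let $\chi$ be smooth, equal to one on $[0,1]^d$, and supported in $(-1,2)^d$. For a small constant $c_1$, the class contains all the functions

$$c_12^{-l_*\alpha}M^{-1/p}\sum_{i\le M}y_i\,\chi(2^{l_*}(x-z_i)),\qquad|y_i|\le1 .$$

In case (c) this follows by differentiation. In cases (a) and (b), we have $2^{l\alpha}\|c_l\|_p\le Cc_12^{-(l_*-l)\alpha}$ for $l\le l_*$, because only $O(M)$ coefficients are nonzero. For $l>l_*$, vanishing moments give the bound $Cc_12^{-(l-l_*)(r-s)}$.

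By (7), each sampled bump with $y_i=1$ has Euclidean norm at least a constant $c_2>0$. Reduce the amplitudes so that all these norms equal $c_2$, and give the bumps independent random signs. Their supports are disjoint, so the Bayes risk is $M$ times a positive constant.

For the last statement, (2) follows from the assumption on the support. Let $\mu$ be the dominated measure. For small $c_3$, the cubes of level $l_*$ with $\mu(I)\ge c_3/k$ carry at least half of its mass. Each has mass $O(1/k)$, so there are at least $ck$ of them. By Chernoff's bound, all of them contain at least $c_3n/(2k)$ points, except with probability at most $Cke^{-cn/k}$. These probabilities are summable in $n$. ∎

PROOF OF THEOREM 3.2. Form $Y'$ and $Y''$ from all the data, with $\sigma$ in place of $\hat\sigma$. They are independent, and $Y'$ has noise variance $v=(1+1/m)\sigma^2$.

Let $w=(\alpha',1/p',1/q',\log R')$ range over the points of $J^{-2}\mathbb Z^4$ in $[0,J]^3\times[-J,J]$. There are $O(J^{12})$ such points. Let $B_w$ consist of the functions that satisfy the corresponding sequence norm bound and have no coefficients at levels $l\ge J$. Let $K_w\subset\mathbb R^n$ be the set of vectors within distance $1/n$ of some $\mathbf g$ with $g\in B_w$.

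Choose an estimator $\hat{\mathbf f}_w$, based on $Y'$, whose maximal total risk over $K_w$ is within $1$ of the minimax value. Let $\tilde{\mathbf f}$ be the candidate closest to $Y''$. The argument of Step 1, with $\kappa=0$, no penalty and $E\max_wZ_w^2\le Cm\log J$, gives for every $w$

$$E|\tilde{\mathbf f}-\mathbf f|^2\le(1+C/m)\,E|\hat{\mathbf f}_w-\mathbf f|^2+Cm^2\log J. \tag{17}$$

Now fix $B$. A truncated array has $J$ levels with at most $2^{dJ}$ entries each. Changing $\alpha$, $1/p$ and $1/q$ by at most $J^{-2}$ therefore multiplies its quasi-norm by a factor between $e^{-C/J}$ and $e^{C/J}$. For large $n$, some $B_w$ thus contains the truncations of all the elements of $B$ and is contained in $e^{C/J}B$. The discarded levels have uniform norm at most $C2^{-J\alpha}\le n^{-3/2}$. Hence $\mathbf f\in K_w$ for every $f\in B$.

By the minimax theorem (Le Cam (1986), Chapter 2), the minimax total risk over $K_w$ is the supremum of $\mathrm{mmse}(X,1/v)$ over finitely supported $X$ with values in $K_w$. Any such $X$ is within $1/n$ of a finitely supported $\mathbf g$ with $g\in e^{C/J}B$. Lemma 3.1 with $\eta=1/m$, together with (9) and (10), gives

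$$\mathrm{mmse}(X,1/v)\le(1+C/m)\,n\mathcal R(B,\mathbf x)+4m^3/n^2 .$$

Substitution in (17) proves the inequality. The last statement follows because $m^2=o(\log\log n)$. ∎
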